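\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\calP}{\mathcal P}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calU}{\mathcal U}
\newcommand{\calV}{\mathcal V}
\newcommand{\calW}{\mathcal W}
\newcommand{\calY}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\sm}{\mathrm{softmax}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aconv}{aconv}
\newtheorem{theorem}{Theorem}[section]
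\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Error Bounds in Classification with Noisy Labels\\ without Mixing Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training data for classifiers are often both mislabeled and dependent. Liu, Li, Yang and Wang studied the excess risk of norm-constrained ReLU networks in this situation, assuming $\beta$-mixing. We remove the mixing assumption. Our bound depends only on transport distances between the stationary law and the conditional law of a single future observation. If the quadratic distance at lag $k$ is $O(k^{-1/2})$, the statistical error with $n$ samples and $K$ classes is of order $\sqrt{K/n}$ up to logarithms, at every width. A general Lipschitz class with the same Rademacher complexity can have error $n^{-1/4}$ under this condition. A minimax lower bound shows that our statistical error is optimal up to logarithms for every decay of the distances, and that the earlier bound needs a correction. At fixed depth, the statistical error is polylogarithmic in the input dimension.
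\end{abstract}

\section{Introduction}

Deep neural networks are the standard tool for classifying images, speech and text, and the large datasets they require are rarely labeled without error. These datasets are also seldom independent. Video frames and sensor readings are recorded in sequence, and an annotator who errs once tends to err again. A theory of the excess risk should allow for both effects.

Liu, Li, Yang and Wang \cite[Theorem 4.1]{LLYW} consider empirical risk minimization over ReLU networks of depth $\calD$ and norm at most $\calB$. For a $\beta$-mixing sample of size $n$, $K$ classes, a target of smoothness $\tau$ on $[0,1]^d$ and a loss with Euclidean Lipschitz constant $\lambda_2$, they state an excess risk of order
\begin{equation}\label{eq:old}
\lambda_2\sqrt K\left(\frac{\calB\sqrt{\calD+2+\log d}}{\sqrt{na_n}}+\frac{n\beta_{a_n}}{a_n}+\calB^{-\tau/(d+1)}\right),
\end{equation}
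where $a_n$ is a block length. This cannot hold as printed: blocking gives $\sqrt{a_n/n}$ in place of $1/\sqrt{na_n}$ (Remark \ref{rem:correction}).

Two limitations remain after this correction. First, $\beta$-mixing requires the past to be forgotten in total variation. This already fails for the autoregression $x_t=(x_{t-1}+\zeta_t)/2$ with binary innovations \cite{Andrews}, although the influence of the past on $x_t$ decays exponentially. Second, blocking loses a power of $n$. For coefficients of order $k^{-b}$, even its improved form $\sqrt{a_n/n}+a_n^{-b}$ gives only $n^{-b/(2b+1)}$. We remove both limitations for the same estimator and the same networks. The results are the following.\\
(1) \textbf{An error bound without mixing.} Theorem \ref{thm:main} holds for every stationary sample, in terms of two transport coefficients. It gives the rate of independent data, up to logarithms, for moving averages with any summable nonincreasing weights and under sufficiently fast polynomial strong mixing. For the losses treated in \cite{LLYW}, the factor $K^{3/2}$ becomes $K^{1/2}$.\\
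(2) \textbf{A matching lower bound.} For every decay of the coefficients, no estimator improves on our statistical error by more than logarithms, at fixed dimension and depth (Theorem \ref{thm:lower}).\\
(3) \textbf{The statistical error.} The gain comes from the following property of networks: near any fixed point, their increments divided by the distance to that point form a class of small complexity. We move all conditional laws to a common point and apply this property there. Lipschitz continuity and small Rademacher complexity alone do not give the result (Remark \ref{rem:generic}).\\
(4) \textbf{The curse of dimensionality.} At fixed depth, the statistical error depends on $d$ only through $\log d$ (Theorem \ref{thm:curse}).

Section \ref{sec:related} discusses earlier work and Section \ref{sec:setup} fixes the setting. The main results are stated in Section \ref{sec:excess} and proved in Sections \ref{sec:proof} and \ref{sec:lower}. Section \ref{sec:curse} treats high-dimensional inputs, and Section \ref{sec:conclusion} lists what remains open.

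\section{Related Works}\label{sec:related}

\subsection{Noisy labels}

When the noise transition matrix is known, the loss can be corrected so that its expectation is the clean loss. This is due to Natarajan et al.\ \cite{Natarajan} for two classes and was developed for deep networks by Patrini et al.\ \cite{Patrini}. Ghosh et al.\ \cite{Ghosh} identified losses that tolerate noise without correction, and Wang et al.\ \cite{Wang} introduced the reverse cross entropy. Our setting, including the choice of losses, is that of \cite{LLYW}.

\subsection{Error estimation}

Golowich et al.\ \cite{GRS} bounded the Rademacher complexity of norm-constrained networks independently of the width. Rakhlin et al.\ \cite{RST} bounded its martingale analogue, with a logarithmic loss in each layer. For independent data, the factor $\sqrt K$ for losses that are Lipschitz in the maximum norm follows from \cite{FR}. The approximation rate in \eqref{eq:old} goes back to Jiao et al.\ \cite{JWY}. It was improved by Yang and Zhou \cite{YZ} and by Maiale \cite{Maiale}, whose bounds we use as they stand.

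For $\beta$-mixing data, the blocking method was developed by Yu \cite{Yu} and by Mohri and Rostamizadeh \cite{MR}. Doukhan et al.\ \cite{DMR} avoided its loss by varying the block length along a chaining argument. Deb and Mukherjee \cite{DM} obtained the rate $n^{-\min\{1/2,\,b/(1+b)\}}$ for $\beta_k=O(k^{-b})$ and classes of sufficiently small uniform-norm entropy. The exponent that our theorem gives for polynomial $\beta$-mixing is therefore theirs. Recent risk bounds for networks under mixing include \cite{KW,KKM}.

Outside the mixing framework, Dedecker and Prieur \cite{DP} introduced the coupling coefficient that we call $\omega_1$. Learning bounds and maximal inequalities are known under almost sure coupling conditions \cite{AW}, geometric decay of correlations \cite{HS} and functional dependence \cite{PR}. Ab\'el\`es et al.\ \cite{ACN} use a condition on one future observation, as we do, and obtain $n^{-b/(2b+1)}$ for decay of order $k^{-b}$. We know of no earlier width-independent bound of order $n^{-1/2}$, even up to logarithms, for deep networks under polynomial decay of a Wasserstein coefficient.

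Several of our tools are borrowed. The coefficient $\omega_2$ uses a weak transport cost of the kind introduced by Marton \cite{Marton}. Dyadic martingale decompositions are standard under the Maxwell--Woodroofe condition \cite{MW,PU,Cuny}. Our random nets are a real-valued relative of probabilistic representations \cite{BNS}, and we construct them by the minimax and median arguments of sample compression \cite{MY,HKS}. The new step combines transport to a common point with a complexity bound for the normalized increments at that point.

\section{Setup of the Classification Problem}\label{sec:setup}

Let $\calY$ be the probability simplex in $\R^K$, with vertices $e_1,\dots,e_K$.

\begin{definition}
Let $X\in[0,1]^d$ be a feature vector with law $\nu$, and let $Y,Y^\eta\in\calY$ be its true and noisy labels. For a measurable loss $\ell$ and a map $f:[0,1]^d\to\calY$, the expected risks are
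\[
\calL(f)=\E\,\ell(f(X),Y),\qquad \calL^\eta(f)=\E\,\ell(f(X),Y^\eta).
\]
\end{definition}

\begin{definition}
Let $S=\{(x_i,y_i)\}_{i\ge1}$ and $S^\eta=\{(x_i,y_i^\eta)\}_{i\ge1}$ be strictly stationary, with the marginal laws of $(X,Y)$ and $(X,Y^\eta)$. The empirical risks are
\[
\calL_n(f)=\frac1n\sum_{i=1}^n\ell(f(x_i),y_i),\qquad \calL_n^\eta(f)=\frac1n\sum_{i=1}^n\ell(f(x_i),y_i^\eta).
\]
\end{definition}

Let $\sigma(t)=\max\{t,0\}$. The class $\calF=\calF_{d,K}(\calW,\calD,\calB)$ consists of the maps $\phi:[0,1]^d\to\R^K$ given by
\[
\phi_0(x)=x,\qquad \phi_{i+1}=\sigma(W_i\phi_i+b_i)\quad(0\le i<\calD),\qquad \phi=W_\calD\phi_\calD+b_\calD,
\]
with hidden layers of width at most $\calW$ and
\[
\|(W_\calD,b_\calD)\|\prod_{i=0}^{\calD-1}\max\{\|(W_i,b_i)\|,1\}\le\calB .
\]
Here the norm of a matrix is the largest $\ell_1$ norm of a row. We write $\hat f_n$ and $\hat f_n^\eta$ for minimizers of $\calL_n$ and $\calL_n^\eta$ over $\{\sm\circ\phi:\phi\in\calF\}$.

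Throughout, $n,K\ge2$, $\calB,\calD\ge1$, and
\[
\Lambda=\log(2nKd\calD).
\]
The letters $C,c$ denote positive absolute constants that may change from line to line, and $\widetilde O$ hides powers of $\log n$. We write $\mu g=\int g\,d\mu$ and $\aconv T=\conv(T\cup-T)$. Since $\calF$ is separable in the uniform norm, all suprema over it can be taken over a countable subset.

\section{The Excess Risk without Mixing}\label{sec:excess}

The target classifier is $f_0=\sm\circ\kappa$, where $\kappa:[0,1]^d\to\R^K$ is bounded and measurable. For explicit rates we assume smoothness.

\begin{definition}
Let $\tau=r+\gamma$ with $r$ a nonnegative integer and $\gamma\in(0,1]$. The class $\calC_{\tau,d,K,V}$ consists of the maps whose coordinates have all derivatives of order at most $r$ bounded by $V$, those of order $r$ being $\gamma$-H\"older with constant $V$.
\end{definition}

Let $\rho_\calY(y,y')$ be either the discrete metric $\mathbf 1_{y\ne y'}$ or the total variation distance $\frac12\|y-y'\|_1$. For $z=(x,y)$ and $z'=(x',y')$, put
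\[
\rho(z,z')=\max\{\|x-x'\|_\infty,\ \rho_\calY(y,y')\}\le1 .
\]

\begin{definition}[Transport coefficients]\label{def:omega}
Let $\{z_t\}_{t\ge1}$ be strictly stationary with marginal law $P$. Let $\calM_t$ be the $\sigma$-algebra generated by $z_1,\dots,z_t$, trivial for $t\le0$. For $p=1,2$, set $\omega_p(0)=1$ and
\[
\omega_p(k)=\sup_{t\ge1}\ \inf_{z^*}\ \big\|\,\E[\rho(z_{t+k},z^*)\mid\calM_t,z^*]\,\big\|_{L^p},\qquad k\ge1 .
\]
The infimum is over random variables $z^*$ with law $P$, independent of $\calM_t$, on an extension of the probability space. Define
\begin{equation}\label{eq:Delta}
\Delta_n=\max_{0\le k<n}\ \min\left\{\omega_1(k),\ \omega_2(k)\sqrt{\frac{K(k+1)}n}\right\}.
\end{equation}
\end{definition}

By Jensen's inequality, both coefficients are nonincreasing, and dropping the conditional expectation can only increase them. Thus any coupling bound in quadratic Wasserstein distance controls $\omega_2$. Since $\rho\le1$, Berbee's coupling lemma \cite{Berbee} gives
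\begin{equation}\label{eq:relations}
\omega_2(k)^2\le\omega_1(k)\le\min\{\omega_2(k),\beta_k\},
\end{equation}
where $\beta_k$ is the $\beta$-mixing coefficient. Splitting the maximum in \eqref{eq:Delta} at $k=a$ shows that $\Delta_n\le\sqrt{Ka/n}+\beta_a$ for every $a\ge1$. So $\Delta_n$ never exceeds the blocking bound.

\begin{assumption}\label{ass:loss}
The function $\bar\ell(a,y)=\ell(\sm(a),y)-\ell(\sm(0),y)$ satisfies, for all $y,y'\in\calY$,
\begin{align*}
|\bar\ell(a,y)-\bar\ell(b,y)|&\le\lambda\|a-b\|_\infty &&(a,b\in\R^K),\\
|\bar\ell(a,y)-\bar\ell(a,y')|&\le2\lambda\calB\,\rho_\calY(y,y') &&(\|a\|_\infty\le\calB).
\end{align*}
\end{assumption}

For the discrete metric, the second inequality follows from the first. Hence every loss allowed in \cite{LLYW} is allowed here, with $\lambda=\sqrt K\lambda_2$. For the $\ell_p$, cross entropy and reverse cross entropy losses, \cite{LLYW} uses $\lambda_2$ of order $K$, whereas $\lambda$ can be taken independent of $K$ (Appendix \ref{app:lip}).

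\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:loss} hold, and put $\calE=\inf_{\phi\in\calF}\int\|\phi(x)-\kappa(x)\|_\infty\,d\nu(x)$. For all strictly stationary $S,S^\eta$ and all $\calW,\calD,\calB$,
\begin{align*}
\E[\calL^\eta(\hat f_n^\eta)-\calL^\eta(f_0)]&\le C\lambda\calB\sqrt{d\calD}\,\Lambda^4\,\Delta_n(S^\eta)+\lambda\calE,\\
\E[\calL(\hat f_n)-\calL(f_0)]&\le C\lambda\calB\sqrt{d\calD}\,\Lambda^4\,\Delta_n(S)+\lambda\calE .
\end{align*}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof}.
\end{proof}

The next theorem shows that $\lambda\calB\Delta_n$ is the right order for every pair of sequences compatible with \eqref{eq:relations}.

\begin{theorem}\label{thm:lower}
Let $(u_k),(v_k)$ be nonincreasing, with $u_0=v_0=1$ and $v_k^2\le u_k\le v_k$. Define $\bar\Delta_n$ by \eqref{eq:Delta} with $(u,v)$ in place of $(\omega_1,\omega_2)$. For all $n,K,\lambda,\calB$ and $\nu$, there are a loss satisfying Assumption \ref{ass:loss} with the discrete metric and a finite family of strictly stationary sequences $S^\eta$ with the following properties.
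\begin{enumerate}
\item[(i)] Each member has feature law $\nu$, is $\beta$-mixing, and satisfies $\omega_1\le u$ and $\omega_2\le v$. If $u=v^2$, it also satisfies $\beta_k\le u_k$.
\item[(ii)] For each member, $\calL^\eta$ is minimized by $f_0=\sm\circ\kappa$ with a constant $\kappa\in[-\calB,\calB]^K$. In particular $\calE=0$.
\item[(iii)] Every estimator $\hat f$ based on $n$ observations has $\E[\calL^\eta(\hat f)-\calL^\eta(f_0)]\ge c\lambda\calB\bar\Delta_n$ for some member.
\end{enumerate}
For $K=2$ and $\lambda=\calB=1$, one can take the $\ell_1$ loss and true labels $Y=f_0(X)$.
\end{theorem}
\begin{proof}
See Section \ref{sec:lower}.
\end{proof}

\begin{corollary}\label{cor:rates}
Fix $\tau,d,K,V,\lambda$, let $\kappa\in\calC_{\tau,d,K,V}$, and put $\tau_d=\frac{d+3}2-\frac{d-1}{4d+2}$. Suppose that $2\le\calD=O(\log n)$ and that $\calW$ exceeds a sufficiently large fixed power of $n$. For a suitable $\calB$, each excess risk in Theorem \ref{thm:main} is
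\[
\widetilde O\big(\Delta_n^{\min\{1,\tau/\tau_d\}}\big).
\]
Moreover:
\begin{enumerate}
\item[(a)] If $\omega_2(k)=O(k^{-b})$, then $\Delta_n=O(n^{-\min\{1/2,\,b\}})$.
\item[(b)] If $\omega_1(k)=O(k^{-b})$, in particular if $\beta_k=O(k^{-b})$, then $\Delta_n=O(n^{-\min\{1/2,\,b/(1+b)\}})$.
\item[(c)] If the labels lie in $\{e_1,\dots,e_K\}$ and the strong mixing coefficients satisfy $\alpha_k=O(k^{-\max\{1,d/4\}})$, then $\Delta_n=\widetilde O(n^{-1/2})$.
\item[(d)] Let $x_t=\sum_{j\ge0}a_j\zeta_{t-j}$ with i.i.d.\ $\zeta_t\in[0,1]^d$, where $a_0\ge a_1\ge\dots\ge0$ and $\sum_ja_j\le1$. Given the $\zeta_t$, let the labels be drawn independently with class probabilities $f_0(x_t)$, and then corrupted independently by a fixed transition matrix. If $\tau\ge1$, then $\Delta_n=O(n^{-1/2})$ for both $S$ and $S^\eta$.
\end{enumerate}
\end{corollary}

For $\tau\ge\tau_d$, the rate $\Delta_n$ is minimax optimal up to logarithms by Theorem \ref{thm:lower}, and $\calB$ can be chosen without knowing the coefficients. Part (d) includes $a_j=2^{-j-1}$ with $\zeta_t$ uniform on $\{0,1\}^d$. In that case $x_{t+k}$ determines $x_t$, so $\beta_k=1$ for all $k$ and \eqref{eq:old} gives nothing.

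The method also bounds the true risk of a classifier trained on noisy labels, through the loss correction of \cite{Natarajan,Patrini}. The costs of noise and of dependence are then added, not multiplied.

\begin{corollary}\label{cor:clean}
Let Assumption \ref{ass:loss} hold and let the labels lie in $\{e_1,\dots,e_K\}$. Suppose that, given $S$, the noisy labels are independent and $e_j$ is changed to $e_l$ with probability $\Pi_{jl}$, where $\Pi$ is known and invertible. Let $\tilde f_n$ be the empirical risk minimizer on $S^\eta$ for the loss $\tilde\ell(\cdot,e_l)=\sum_j(\Pi^{-1})_{lj}\ell(\cdot,e_j)$. Then
\[
\E[\calL(\tilde f_n)-\calL(f_0)]\le C\lambda\calB\sqrt{d\calD}\,\Lambda^4\Big(\Delta_n(S)+\|\Pi^{-1}\|\sqrt{K/n}\Big)+\lambda\calE .
\]
\end{corollary}

\begin{remark}\label{rem:correction}
For independent data, take $a_n=n$, $\calB\asymp n^{(d+1)/(\tau+d+1)}$ and $\calD\asymp\log n$ in \eqref{eq:old}. The result is $\widetilde O(n^{-\tau/(\tau+d+1)})$, which is $o(n^{-1/2})$ when $\tau>d+1$. This contradicts Theorem \ref{thm:lower} for the $\ell_1$ loss and $u_k=v_k=0$, $k\ge1$. In the proof of \cite[Theorem 5.1]{LLYW}, the Rademacher bound is applied to $n/a_n$ block averages and is then divided by $a_n$ a second time. Without this division the factor is $\sqrt{a_n/n}$.
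\end{remark}

\begin{remark}\label{rem:generic}
For general Lipschitz classes of Rademacher complexity $m^{-1/2}$ on $m$ points, the blocking rate cannot be improved. Let $b>0$, $d\ge2$, $M=2^d$, $\delta=M^{-1/2}$ and $q=\lceil\delta^{-1/b}\rceil$. Consider all functions from $\{0,\delta\}^d$ to $[0,\delta]$. They are $1$-Lipschitz, and their Rademacher complexity on any $m$ points is at most $\delta\sqrt{M/m}=m^{-1/2}$. Cut time into blocks of length $q$ with a uniform random offset, and let $x_t$ take one independent uniform value in $\{0,\delta\}^d$ on each block. Then $\omega_2(k)\le\delta\mathbf 1_{k<q}\le k^{-b}$ for $k\ge1$. A sample of size $n=qM/4$ misses at least half of the points, so the uniform deviation is at least $\delta/2\asymp n^{-b/(2b+1)}$. Here $d=O(\log n)$, so networks of bounded norm and depth have statistical error $\widetilde O(n^{-\min\{1/2,b\}})$ on the same sequence. For $b=1/2$, the two rates are $n^{-1/4}$ and $n^{-1/2}$.
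\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The two inequalities have the same proof, so we treat $S=\{z_i\}$. Let $P$ be its marginal law and $P_n=\frac1n\sum_{i\le n}\delta_{z_i}$. Subsection \ref{sub:error} splits the excess risk into two errors, which are bounded in Subsections \ref{sub:stat} and \ref{sub:approx}.

\subsection{Error analysis}\label{sub:error}

Define classes of functions on $[0,1]^d$ by
\[
\calP_0=\aconv\{1,x_1,\dots,x_d\},\qquad \calP_{l+1}=\aconv\big(\{1\}\cup\{\sigma\circ\psi:\psi\in\calP_l\}\big).
\]
By induction, their members are bounded by $1$ and are $1$-Lipschitz for $\|\cdot\|_\infty$. By homogeneity of $\sigma$, a network in $\calF$ can be rescaled so that its hidden layers have norm at most $1$ and its output layer has norm at most $\calB$; see \cite[Section 2]{JWY}. Thus every coordinate of $\phi/\calB$ lies in $\calP_\calD$. Put
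\[
\calG=\Big\{g_\phi:(x,y)\mapsto\frac{\bar\ell(\phi(x),y)}{3\lambda\calB}\ :\ \phi\in\calF\Big\}.
\]
By Assumption \ref{ass:loss}, the members of $\calG$ are bounded by $1/3$ and are $1$-Lipschitz for $\rho$.

\begin{lemma}\label{lem:decomp}
We have $\calL(\hat f_n)-\calL(f_0)\le6\lambda\calB\sup_{g\in\calG}|P_ng-Pg|+\lambda\calE$.
\end{lemma}
\begin{proof}
Write $\hat f_n=\sm\circ\hat\phi$ and let $\phi\in\calF$. The term $\ell(\sm(0),y)$ cancels in differences of risks. Since $P_ng_{\hat\phi}\le P_ng_\phi$,
\[
\calL(\hat f_n)-\calL(\sm\circ\phi)=3\lambda\calB\,P(g_{\hat\phi}-g_\phi)\le6\lambda\calB\sup_{g\in\calG}|P_ng-Pg|.
\]
Also $\calL(\sm\circ\phi)-\calL(f_0)\le\lambda\int\|\phi-\kappa\|_\infty d\nu$. Add the two bounds and minimize over $\phi$.
\end{proof}

\subsection{Statistical error}\label{sub:stat}

We measure complexity by nets that need to be accurate at each point only with constant probability.

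\begin{definition}\label{def:net}
Let $\calU$ be a class of functions with values in $[-1,1]$. A finite set $\calN$ of measurable functions is a random $\eps$-net of $\calU$ if for every $u\in\calU$ there is a random element $\hat u$ of $\calN$ with
\[
\sup_z\Prob\big(|\hat u(z)-u(z)|>\eps\big)\le1/4 .
\]
Let $H(\calU,\eps)$ be the least value of $\log|\calN|$.
\end{definition}

The pointwise median of an odd number $r$ of independent copies of $\hat u$ fails with probability at most $e^{-r/8}$, by Hoeffding's inequality. So $1/4$ can be replaced by any smaller $\delta$ if $\log|\calN|$ is multiplied by $C\log(1/\delta)$. We call this \emph{boosting}.

\begin{lemma}\label{lem:chain}
For every $J\ge1$ there are finite sets $T_1,\dots,T_J$ of measurable functions with
\[
\max_{h\in T_j}\|h\|_\infty\le3\cdot2^{-j},\qquad \log|T_j|\le CJ\,H(\calU,2^{-j}),
\]
such that every $u\in\calU$ is within uniform distance $2^{1-J}$ of $\conv T_1+\dots+\conv T_J$.
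\end{lemma}
\begin{proof}
By boosting, choose $\hat u_j$ with accuracy $2^{-j}$ and failure probability at most $2^{-J}/(4J)$, and put $\hat u_0=0$. Let $h_j$ be $\hat u_j-\hat u_{j-1}$ truncated to $[-3\cdot2^{-j},3\cdot2^{-j}]$. Let $T_j$ be the set of all such truncated differences between the two boosted nets.

Fix $z$. With probability at least $1-2^{-J}/4$, no $\hat u_j$ fails at $z$. Then no truncation occurs at $z$, and $\sum_jh_j(z)=\hat u_J(z)$ is within $2^{-J}$ of $u(z)$. In every case $|u(z)-\sum_jh_j(z)|\le4$. Hence $|u(z)-\sum_j\E h_j(z)|\le2^{1-J}$, and $\E h_j\in\conv T_j$.
\end{proof}

Now fix a point $x^\circ\in[0,1]^d$, and consider the normalized increments at this point:
\[
w(x)=\|x-x^\circ\|_\infty+\frac1n,\qquad \calU_l=\Big\{\frac{\psi-\psi(x^\circ)}{w}:\psi\in\calP_l\Big\}.
\]
These functions take values in $[-1,1]$ and are $2n$-Lipschitz. They again have a layered structure. Put
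\[
\sigma_b[u](x)=\frac{\sigma(b+w(x)u(x))-\sigma(b)}{w(x)} .
\]
This expression is $1$-Lipschitz in $u(x)$, vanishes when $u(x)=0$, and is $n$-Lipschitz in $b$. Taking $b=\psi(x^\circ)$ gives
\begin{equation}\label{eq:layers}
\calU_0\subset\aconv\Big\{\frac{x_j-x^\circ_j}{w}:j\le d\Big\},\qquad
\calU_{l+1}\subset\aconv\{\sigma_b[u]:u\in\calU_l,\ |b|\le1\}.
\end{equation}

\begin{lemma}\label{lem:increments}
With $A=C\sqrt{d\calD}\,\Lambda$,
\begin{equation}\label{eq:A}
H(\calU_\calD,\eps)\le A^2\eps^{-2}\qquad\text{for all }x^\circ\in[0,1]^d\text{ and }\tfrac1{2n}\le\eps\le1 .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: Rademacher averages.} We adapt the peeling argument of \cite{GRS}. Take points $x^1,\dots,x^m$ and independent uniform signs $\xi_i$, and put $R_l=\sup_{u\in\calU_l}\sum_i\xi_iu(x^i)$.

In \eqref{eq:layers}, round $b$ to a grid of mesh $1/(nm\calD)$, which has at most $3nm\calD$ points. This changes $\sum_i\xi_i\sigma_b[u](x^i)$ by at most $1/\calD$. After exponentiating, bound the maximum over the grid and over the two signs in the absolutely convex hull by a sum. Lemma \ref{lem:contraction} then gives, for $t>0$,
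\[
\E e^{tR_{l+1}}\le6nm\calD\,e^{t/\calD}\,\E e^{tR_l}.
\]
Also $\E e^{tR_0}\le2d\,e^{mt^2/2}$. Jensen's inequality and optimization in $t$ yield
\[
\E R_\calD\le1+\sqrt{2m\big(\calD\log(6nm\calD)+\log(2d)\big)} .
\]
Choose $m=\lceil C\calD\Lambda\eps^{-2}\rceil$ with $C$ large. Since $\eps\ge1/(2n)$, we get $2\E R_\calD/m\le\eps/12$ for all choices of the points.

\emph{Step 2: the net.} Let $G$ be a grid in $[0,1]^d$ of mesh at most $\eps/(48n)$, with $\log|G|\le Cd\Lambda$. Partition $[-1,1]$ into $\lceil24/\eps\rceil$ intervals of equal length. For each list $x^1,\dots,x^m\in G$ and each list of $m$ intervals, select one member of $\calU_\calD$ whose values at these points lie in these intervals, if there is one. The selected functions form a set $\calN$ with
\[
\log|\calN|\le m\log\big(|G|\lceil24/\eps\rceil\big)\le Cd\calD\Lambda^2\eps^{-2}.
\]

Fix $u\in\calU_\calD$ and a probability measure $Q$ on $G$. Draw $m$ independent points from $Q$, with empirical measure $Q_m$. Let $\hat u\in\calN$ be the function selected for these points and the intervals containing the values of $u$. Then $Q_m|\hat u-u|\le\eps/12$. By symmetrization and Lemma \ref{lem:contraction},
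\[
\E\,Q|\hat u-u|\le\frac\eps{12}+\E\sup_{u'\in\calU_\calD}(Q-Q_m)|u'-u|\le\frac\eps{12}+\frac{2\E R_\calD}m\le\frac\eps6 .
\]
This holds for every $Q$. By the minimax theorem for the finite game on $\calN\times G$, there is a random $\hat u\in\calN$ with $\E|\hat u(x)-u(x)|\le\eps/6$ for every $x\in G$. Since $\hat u-u$ is $4n$-Lipschitz, the expectation is at most $\eps/4$ on the whole cube. Markov's inequality shows that $\calN$ is a random $\eps$-net.
\end{proof}

In the rest of this subsection, $A\ge1$ is any number satisfying \eqref{eq:A}. For a point $z=(x^\circ,y^\circ)$, put $w_z=\rho(z,\cdot)+1/n$. The next lemma shows that a martingale of probability measures is small on $\calG$ if all the measures lie near one fixed point.

\begin{lemma}\label{lem:martingale}
Fix $z$. Let $\pi_1,\dots,\pi_m$, with $m\le n$, be random probability measures on $[0,1]^d\times\calY$ adapted to a filtration $(\mathcal H_i)$. Let $\bar\pi_i=\E[\pi_i\mid\mathcal H_{i-1}]$. Then
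\[
\E\sup_{g\in\calG}\Big|\sum_{i=1}^m(\pi_i-\bar\pi_i)g\Big|\le C\sqrt K\,A\Lambda^2\,\Sigma,\qquad\text{where }\Sigma^2=\sum_{i=1}^m\E(\pi_iw_z)^2 .
\]
\end{lemma}
\begin{proof}
The class $\calV=\{(g-g(z))/w_z:g\in\calG\}$ takes values in $[-1,1]$. We first show that
\begin{equation}\label{eq:V}
H(\calV,\eps)\le CK\Lambda A^2\eps^{-2}\qquad\big(\tfrac1{2n}\le\eps\le1\big).
\end{equation}
Write $\phi=\phi(x^\circ)+\calB wu$, where all $K$ coordinates of $u$ lie in $\calU_\calD$. By boosting, approximate each coordinate with accuracy $\eps$ and failure probability $1/(4K)$, and call the result $\hat u$. Round $\phi(x^\circ)$ to a vector $\hat a$ at maximum distance at most $\calB\eps/n$, from a grid of at most $(3n/\eps)^K$ points. Put $\hat\phi=\hat a+\calB w\hat u$.

At each $x$, with probability at least $3/4$, we have $\|\hat\phi(x)-\phi(x)\|_\infty\le2\calB\eps w(x)$. Since $1/n\le w(x)\le w_z(x,y)$, the value
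\[
\frac{\bar\ell(\hat\phi(x),y)-\bar\ell(\hat a,y^\circ)}{3\lambda\calB\,w_z(x,y)}
\]
is then within $\eps$ of $(g_\phi(x,y)-g_\phi(z))/w_z(x,y)$. Counting the choices of $\hat u$ and $\hat a$ proves \eqref{eq:V}.

Define the linear functional $M(v)=\sum_i(\pi_i-\bar\pi_i)(w_zv)$. The measures $\pi_i-\bar\pi_i$ annihilate constants, so the supremum in the lemma equals $\sup_{v\in\calV}|M(v)|$. The summands of $M(v)$ are martingale differences bounded by $\|v\|_\infty D_i$, where $D_i=\pi_iw_z+\bar\pi_iw_z$. By Jensen's inequality, $\sum_i\E D_i^2\le4\Sigma^2$.

Apply Lemma \ref{lem:chain} to $\calV$ with $J=\lceil\log_2n\rceil$. By \eqref{eq:V}, $\log(2|T_j|)\le CKA^2\Lambda^24^j$. Lemma \ref{lem:max} gives
\[
\E\max_{h\in T_j}|M(h)|\le C\,2^{-j}\sqrt{\log(2|T_j|)}\;\Sigma\le C\sqrt K\,A\Lambda\,\Sigma .
\]
By linearity, the same bound holds on $\conv T_j$. The remainder in Lemma \ref{lem:chain} contributes at most $\frac2n\sum_i\E D_i\le4\Sigma$. Summing over $j\le J$ completes the proof.
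\end{proof}

\begin{theorem}\label{thm:stat}
If $A\ge1$ satisfies \eqref{eq:A}, then $\E\sup_{g\in\calG}|P_ng-Pg|\le CA\Lambda^3\Delta_n$.
\end{theorem}
\begin{proof}
The term $k=0$ in \eqref{eq:Delta} gives $\Delta_n\ge\min\{1,\sqrt{K/n}\}$. Since $\calG$ is bounded by $1/3$, we may assume $K\le n$.

Let $\mu_{i,k}$ be the conditional law of $z_i$ given $\calM_{i-k}$. Then $\mu_{i,0}=\delta_{z_i}$, and $\mu_{i,k}=P$ for $k\ge i$. Hence
\begin{equation}\label{eq:telescope}
P_n-P=\sum_{q}\Gamma_q,\qquad \Gamma_q=\frac1n\sum_{i=1}^n(\mu_{i,q-1}-\mu_{i,2q-1}),
\end{equation}
where $q$ runs over the powers $1,2,4,\dots$ not exceeding $n$. Fix $q$ and put $k=q-1$. We bound $\Gamma_q$ in two ways.

\emph{First bound.} For $z^*$ as in Definition \ref{def:omega}, $\mu_{i,k}g-Pg=\E[g(z_i)-g(z^*)\mid\calM_{i-k}]$. As $g$ is $1$-Lipschitz, $\E\sup_g|\mu_{i,k}g-Pg|\le\omega_1(k)$. By monotonicity of $\omega_1$,
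\begin{equation}\label{eq:first}
\E\sup_{g\in\calG}|\Gamma_qg|\le2\omega_1(k).
\end{equation}

\emph{Second bound.} For each $i$, choose $z_i^*$ with law $P$, independent of $\calM_{i-k}$, whose cost in Definition \ref{def:omega} with $p=2$ is at most $\omega_2(k)+1/n$. Let $\pi_i^z$ be a regular conditional law of $z_i$ given $\calM_{i-k}$ and $z_i^*=z$. If $k=0$, take $\pi_i^z=\delta_{z_i}$. If $i\le k$, take $\pi_i^z=\delta_z$. In all cases $\pi_i^z$ is a measurable function of $(z_1,\dots,z_{i-k},z)$. Independence of $z_i^*$ and $\calM_{i-k}$ gives
\begin{equation}\label{eq:kernel}
\int\pi_i^z\,dP(z)=\mu_{i,k},\qquad \int\E(\pi_i^zw_z)^2\,dP(z)\le\Big(\omega_2(k)+\frac2n\Big)^2 .
\end{equation}
Put $\bar\pi_i^z=\E[\pi_i^z\mid\calM_{i-k-q}]$, using one regular conditional distribution for all $z$. By Fubini's theorem, $\int\bar\pi_i^z\,dP(z)=\mu_{i,2q-1}$.

Let $I_1,\dots,I_q$ be the residue classes modulo $q$ in $\{1,\dots,n\}$. Every term of $\Gamma_q$ is now an integral against the same measure $P$, so
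\[
\sup_{g\in\calG}|\Gamma_qg|\le\frac1n\sum_{r=1}^q\int\sup_{g\in\calG}\Big|\sum_{i\in I_r}(\pi_i^z-\bar\pi_i^z)g\Big|\,dP(z).
\]
For fixed $z$ and $r$, Lemma \ref{lem:martingale} applies with the filtration $(\calM_{i-k})_{i\in I_r}$. Integrate its bound in $z$, and use the Cauchy--Schwarz inequality, \eqref{eq:kernel} and $\sum_r\sqrt{|I_r|}\le\sqrt{qn}$. This gives
\begin{equation}\label{eq:second}
\E\sup_{g\in\calG}|\Gamma_qg|\le CA\Lambda^2\sqrt{\frac{Kq}n}\Big(\omega_2(k)+\frac2n\Big).
\end{equation}

We have $\frac1n\sqrt{Kq/n}\le\sqrt{K/n}\le\Delta_n$. So the smaller of \eqref{eq:first} and \eqref{eq:second} is at most $CA\Lambda^2\Delta_n$. There are at most $C\Lambda$ terms in \eqref{eq:telescope}, and the theorem follows.
\end{proof}

\subsection{Approximation error}\label{sub:approx}

\begin{lemma}\label{lem:approx}
There is $C_0=C_0(\tau,d,V)$ such that $\calE\le C_0N^{-\tau}$ for all $\kappa\in\calC_{\tau,d,K,V}$ and $N\ge2$, provided that
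\[
\calD\ge2,\qquad \calW\ge KN^{C_0},\qquad \calB\ge C_0N^{(\tau_d-\tau)_+}\log N .
\]
\end{lemma}
\begin{proof}
Extend each coordinate of $\kappa$ to a H\"older function on $\R^d$ of comparable norm, and apply Lemma \ref{lem:known}. Rescale the $K$ networks so that their hidden layers have norm at most $1$, and place them side by side. This multiplies the width by $K$ and does not increase the row norms. Identity layers supply any remaining depth.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take expectations in Lemma \ref{lem:decomp}, and apply Theorem \ref{thm:stat} with the value of $A$ from Lemma \ref{lem:increments}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
Take $N=\lceil2\Delta_n^{-1/\tau_d}\rceil$ and the least $\calB$ allowed in Lemma \ref{lem:approx}. Since $\Delta_n\ge n^{-1/2}$, Theorem \ref{thm:main} gives $\widetilde O(N^{(\tau_d-\tau)_+}\Delta_n+N^{-\tau})$, which is the stated rate. If $\tau\ge\tau_d$, the choice $N=n$ also works.

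Part (a) follows directly from \eqref{eq:Delta}. In (b), by \eqref{eq:relations}, the term at lag $k\ge1$ is $O(\min\{k^{-b},k^{(1-b)/2}n^{-1/2}\})$. For $b\ge1$ this is $O(n^{-1/2})$. For $b<1$ it is largest at $k=n^{1/(1+b)}$. Parts (c) and (d) follow from Appendix \ref{app:examples}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clean}]
Subtract from both losses their values at $\sm(0)$. The loss $\tilde\ell$, extended linearly in the label, satisfies Assumption \ref{ass:loss} with constant $\|\Pi^{-1}\|\lambda$ and the discrete metric. Moreover $\E[\tilde\ell(\cdot,y_i^\eta)\mid S]=\ell(\cdot,y_i)$.

Conditionally on $S$, apply Lemma \ref{lem:martingale} to $\tilde\ell$, with $\pi_i=\delta_{(x_i,y_i^\eta)}$ and any $z$. Then $\Sigma\le2\sqrt n$. So the expected uniform distance between the corrected empirical risk and $\calL_n$ is at most $C\|\Pi^{-1}\|\lambda\calB A\Lambda^2\sqrt{K/n}$. Theorem \ref{thm:stat} bounds the distance between $\calL_n$ and $\calL$. Add the two bounds and argue as in Lemma \ref{lem:decomp}.
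\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We use Assouad's method, with labels whose bias is carried by occasional bursts. Let $k$ attain the maximum defining $\bar\Delta_n$, so that $u_k,v_k>0$. Put
\[
q=k+1,\qquad m=\lfloor K/2\rfloor,\qquad p=\frac{u_k^2}{v_k^2},\qquad\delta=\frac{v_k^2}{u_k},\qquad\gamma=\frac12\min\Big\{1,\sqrt{\frac{mq}{pn}}\Big\}.
\]
Then $p,\delta\in(0,1]$, $p\delta=u_k$ and $\sqrt p\,\delta=v_k$. In particular $p\delta\gamma\ge c\bar\Delta_n$.

\paragraph{The sequences.}
Index $2m$ of the classes by pairs $(j,\pm1)$ with $j\le m$, and let $U$ be the uniform law on them. Fix $s\in\{\pm1\}^m$. Each interval of $q$ consecutive integers is declared active with probability $p/(4q)$. It carries a mark $(j,\xi)$, where $j$ is uniform, $\xi\in\{\pm1\}$ and $\E[\xi\mid j]=\gamma s_j$. If exactly one active interval contains $t$, then with probability $\delta$ the label $y_t^\eta$ is copied from its mark. In all other cases $y_t^\eta$ is drawn from $U$. The features are i.i.d.\ with law $\nu$, and all these random choices are independent.

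The sequence is strictly stationary. Exactly one active interval contains a given time with probability $p_1\in[3p/16,p/4]$. Hence the label $(j,\pm1)$ has probability $(1\pm\vartheta s_j)/(2m)$, where
\[
\vartheta=p_1\delta\gamma\ge c\bar\Delta_n .
\]

\paragraph{The coefficients.}
At lags $l\ge q$, past and future are independent. Let $1\le l\le k$. Let $G$ be the conditional probability, given $\calM_t$, that an active interval contains $t+l$. Then $\E G^2\le\E G\le p/4$. The conditional law of $z_{t+l}$ is at least $(1-\delta G)\,\nu\otimes U$, while $P\le(1+p\delta/4)\,\nu\otimes U$. So the conditional law is at least $(1-\delta G-p\delta/4)P$.

We can therefore couple so that $z_{t+l}\ne z^*$ has probability at most $\delta(G+p/4)$ given $(\calM_t,z^*)$. It follows that
\[
\omega_1(l)\le p\delta\le u_l,\qquad \omega_2(l)\le\delta\big(\tfrac12\sqrt p+\tfrac14p\big)\le v_l .
\]
Next, recompute the future after redrawing the activity and mark of every interval that contains both $t$ and $t+l$. The new future is independent of the past, and it differs from the old one with probability at most $p/2$. Thus $\beta_l\le p/2$. If $u=v^2$, then $p=u_k\le u_l$. This proves (i).

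\paragraph{Testing.}
The first $n$ observations depend on $s$ only through the marks of the active intervals meeting $[1,n]$. At most $2n$ intervals meet $[1,n]$. The Kullback--Leibler divergence between signs with means $\gamma$ and $-\gamma$ is $\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2$. So flipping one coordinate of $s$ changes the law of the sample by a divergence of at most
\[
2n\cdot\frac p{4q}\cdot\frac1m\cdot4\gamma^2\le\frac12 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. Hence, for uniformly random $s$, every randomized guess of $s_j$ is wrong with probability at least $1/4$.

\paragraph{The loss.}
For $f\in\calY$, put $r_j(f)=\log(f_{(j,1)}/f_{(j,-1)})$, with $r_j(f)=0$ if either coordinate vanishes. Define
\[
\ell(f,y)=\frac\lambda2\sum_{j=1}^m\sum_{\xi=\pm1}y_{(j,\xi)}\,\big(2\calB-\xi r_j(f)\big)_+ .
\]
Since $r_j(\sm(a))=a_{(j,1)}-a_{(j,-1)}$, Assumption \ref{ass:loss} holds. With $r=s_jr_j(f(x))$, the $j$-th pair contributes
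\[
\frac\lambda{2m}\Big[\frac{1+\vartheta}2(2\calB-r)_++\frac{1-\vartheta}2(2\calB+r)_+\Big]
\]
to the risk at $x$. The bracket has minimum $2\calB(1-\vartheta)$ at $r=2\calB$. So the constant $\kappa_{(j,\xi)}=\xi s_j\calB$ minimizes the risk, with the remaining coordinate set to $0$ if $K$ is odd. It belongs to $\calF$, which proves (ii).

For $r\le0$, the bracket is at least $2\calB$. Guess $s_j$ by the sign of $r_j(\hat f(X))$ at a fresh $X\sim\nu$. The testing bound shows that the expected excess risk, averaged over $s$, is at least $\lambda\calB\vartheta/4$. This proves (iii).

Finally, let $K=2$. Replace the two label values by $y_\pm=\sm(\pm(1,-1))$, and let $Y=f_0(X)=y_s$. For the $\ell_1$ loss, the triangle inequality gives
\[
\calL^\eta(f)-\calL^\eta(f_0)\ge\vartheta\,\E\|f(X)-y_s\|_1 .
\]
Guess $s$ by the point of $\{y_+,y_-\}$ nearest to $\hat f(X)$. The averaged excess risk is then at least $\vartheta\|y_+-y_-\|_1/8\ge c\bar\Delta_n$. \qed

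\section{The Curse of Dimensionality}\label{sec:curse}

The factor $\sqrt d$ in Theorem \ref{thm:main} comes from the grid in Lemma \ref{lem:increments}. It can be removed at the price of logarithms in each layer, as for the sequential complexities in \cite{RST}. Two hidden layers suffice for Lemma \ref{lem:approx}, so fixed depth is enough for the rates of Corollary \ref{cor:rates}.

\begin{theorem}\label{thm:curse}
In Theorem \ref{thm:main} and Corollary \ref{cor:clean}, the factor $C\sqrt{d\calD}\,\Lambda^4$ can be replaced by $C_\calD\Lambda^{(3\calD+7)/2}$, where $C_\calD$ depends only on the depth.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:stat}, it suffices to prove \eqref{eq:A} with $A=C_\calD\Lambda^{(3\calD+1)/2}$. We show by induction on $l$ that
\[
H(\calU_l,\eps)\le C_l\,\eps^{-2}\log^{3l+1}(2nd/\eps)\qquad(0<\eps\le1).
\]
By \eqref{eq:layers}, a member of $\calU_0$ is the mean of a random element of a fixed set of $2d$ functions bounded by $1$. Following Maurey, average $\lceil4\eps^{-2}\rceil$ independent copies. Chebyshev's inequality gives the case $l=0$.

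Let $\calU'=\{\sigma_b[u]:u\in\calU_l,\ |b|\le1\}$. Rounding $b$ gives
\[
H(\calU',\eps)\le H(\calU_l,\eps/2)+\log(6n/\eps).
\]
Apply Lemma \ref{lem:chain} to $\calU'$ with $\eps/8<2^{-J}\le\eps/4$. By \eqref{eq:layers}, every member of $\calU_{l+1}$ is within $\eps/2$ of $\sum_{j\le J}\E h_j$ for some random $h_j\in T_j\cup-T_j$. Replace $\E h_j$ by the average of $m_j=\lceil144J4^{-j}\eps^{-2}\rceil$ copies of $h_j$, all independent. At each point the total variance is at most $\sum_j9\cdot4^{-j}/m_j\le\eps^2/16$. So the sampling error exceeds $\eps/2$ with probability at most $1/4$. Therefore
\[
H(\calU_{l+1},\eps)\le\sum_{j\le J}m_j\log(2|T_j|)\le CJ^2\eps^{-2}\sum_{j\le J}4^{-j}\big(1+H(\calU',2^{-j})\big).
\]
By the induction hypothesis, this is at most $C_{l+1}\eps^{-2}\log^{3l+4}(2nd/\eps)$.
\end{proof}

At fixed depth, Theorems \ref{thm:lower} and \ref{thm:curse} thus determine the worst-case statistical error as $\lambda\calB\Delta_n$, up to powers of $\log(nKd)$.

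\section{Conclusion}\label{sec:conclusion}

Norm-constrained networks do not need a mixing sample in order to learn from noisy labels. Their statistical error is governed by the transport quantity $\Delta_n$, and no estimator does substantially better in the worst case.

We have not determined the logarithmic factors, and for independent data they are larger than those of \cite{GRS}. We do not know whether one bound can be both polynomial in the depth and polylogarithmic in the dimension. The total excess risk is shown to be minimax only for $\tau\ge\tau_d$, and the exponent $d/4$ in Corollary \ref{cor:rates}(c) is only shown to be sufficient.

\appendix
\section{Useful Lemmas}

\begin{lemma}[{\cite[proof of Theorem 4.12]{LT}}]\label{lem:contraction}
Let $T\subset\R^m$ be bounded, let $\varphi_i$ be $1$-Lipschitz with $\varphi_i(0)=0$, and let $F$ be convex and increasing. For independent uniform signs $\xi_i$,
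\[
\E F\Big(\sup_{t\in T}\sum_i\xi_i\varphi_i(t_i)\Big)\le\E F\Big(\sup_{t\in T}\sum_i\xi_it_i\Big).
\]
When $F$ is the identity, the condition $\varphi_i(0)=0$ is not needed.
\end{lemma}

\begin{lemma}\label{lem:max}
For martingale differences $d_i$ in $\R^N$, we have $\E\|\sum_id_i\|_\infty^2\le C\log(2N)\sum_i\E\|d_i\|_\infty^2$.
\end{lemma}
\begin{proof}
For $p\ge2$, we have $\E\|\sum_id_i\|_p^2\le(p-1)\sum_i\E\|d_i\|_p^2$ by \cite[Section 2]{Pinelis}. Take $p=2+\log N$, for which $\|\cdot\|_\infty\le\|\cdot\|_p\le e\|\cdot\|_\infty$.
\end{proof}

\begin{lemma}[{\cite[Theorem 1.1]{Maiale} for $d\ge2$; \cite[Corollary 2.4]{YZ} for $d=1$}]\label{lem:known}
There is $C_1=C_1(\tau,d)$ with the following property. For every $h$ in the unit ball of the H\"older space of order $\tau$ on $\R^d$ and every integer $N\ge2$, there is $\psi\in\calF_{d,1}(N^{C_1},2,C_1N^{(\tau_d-\tau)_+}\log N)$ with $\sup_{[0,1]^d}|h-\psi|\le C_1N^{-\tau}$.
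\end{lemma}

Using \cite{YZ} alone gives the same statement with $(d+3)/2$ in place of $\tau_d$. Theorems \ref{thm:main}, \ref{thm:lower} and \ref{thm:curse} do not depend on this lemma.

\section{Lipschitz Constants of the Losses}\label{app:lip}

\begin{lemma}
The cross entropy and the losses $\|f-y\|_p$, $p\ge1$, satisfy Assumption \ref{ass:loss} with $\lambda=2$, for both label metrics. The reverse cross entropy $-\sum_if_i\max\{\log y_i,-M\}$ satisfies it with $\lambda=M$ and the discrete metric.
\end{lemma}
\begin{proof}
At $f=\sm(a)$, the derivative of the softmax in direction $h$ has coordinates $f_i(h_i-\langle f,h\rangle)$. Its $\ell_1$ norm is at most the standard deviation of $h$ under $f$. Hence
\[
\|\sm(a)-\sm(b)\|_1\le\|a-b\|_\infty .
\]
This gives the first inequality of Assumption \ref{ass:loss} with constant $1$ for the $\ell_p$ losses and with constant $M$ for the reverse cross entropy. The gradient of the cross entropy in $a$ is $\sm(a)-y$, whose $\ell_1$ norm is at most $2$.

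For the second inequality, $|\bar\ell(a,y)-\bar\ell(a,y')|$ is at most $2\|y-y'\|_1$ for the $\ell_p$ losses. For the cross entropy it equals $|\langle a,y-y'\rangle|\le\calB\|y-y'\|_1$.
\end{proof}

\section{Transport Coefficients of the Examples}\label{app:examples}

\begin{lemma}
In Corollary \ref{cor:rates}(c), $\omega_2(k)^2=O(k^{-1}\log(2k))$.
\end{lemma}
\begin{proof}
Let $\mu$ be the conditional law of $z_{t+k}$ given $\calM_t$. Let $\calQ_j$ be the partition by label and by dyadic cube of side $2^{-j}$, so that $|\calQ_j|=K2^{jd}$. We use the standard multiscale coupling of $\mu$ and $P$; see \cite{WB}. It matches as much mass as possible inside the cells of $\calQ_J$, then matches the remaining mass inside the cells of $\calQ_{J-1}$, and so on. The coupled points lie in different cells of $\calQ_j$ with probability $\frac12\sum_{Q\in\calQ_j}|\mu(Q)-P(Q)|$. Therefore
\[
\E\rho(z_{t+k},z^*)^2\le4^{-J}+2\sum_{j=0}^J4^{-j}\,\E\sum_{Q\in\calQ_j}|\mu(Q)-P(Q)| .
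\]
Strong mixing gives $\E|\mu h-Ph|\le4\alpha_k$ whenever $|h|\le1$. As in \cite{Bradley}, apply this to $h=\sum_Q\xi_Q\mathbf 1_Q$ with independent signs $\xi_Q$. The Khintchine and Cauchy--Schwarz inequalities bound the last expectation by $C\sqrt{|\calQ_j|}\,\alpha_k$. Thus
\[
\omega_2(k)^2\le4^{-J}+C\sqrt K\,\alpha_k\sum_{j=0}^J2^{j(d/2-2)} .
\]
Choose $J$ with $k\le4^J<4k$. The sum is then $O(k^{(d/4-1)_+}\log(2k))$, which proves the claim.
\end{proof}

\begin{lemma}
In Corollary \ref{cor:rates}(d), $\omega_2(k)^2=O(1/k)$.
\end{lemma}
\begin{proof}
Obtain $x^*$ from $x=x_{t+k}$ by replacing all $\zeta_i$ with $i\le t$ by independent copies. Then
\[
\E\|x-x^*\|_\infty^2\le d\sum_{j\ge k}a_j^2\le da_k\le\frac d{k+1}.
\]
Each class probability at $x$ is at least $\exp(-2\|\kappa(x)-\kappa(x^*)\|_\infty)$ times its value at $x^*$. This remains true after the transition matrix is applied. Draw $y^*$ from the label law at $x^*$, and couple the label $y$ to it maximally. Then $z^*=(x^*,y^*)$ has law $P$ and is independent of $\calM_t$. Given $(\calM_t,x,x^*,y^*)$, the probability that $y\ne y^*$ is at most
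\[
2\|\kappa(x)-\kappa(x^*)\|_\infty\le2dV\|x-x^*\|_\infty .
\]
Jensen's inequality gives $\omega_2(k)^2\le(1+2dV)^2d/(k+1)$.
\end{proof}

\end{document}
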